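# SECOND-ORDER RISK OF SMOOTHING SPLINES WITH AN ESTIMATED ORDER

Claude

*Autonomous unpublished manuscript*

Stein (1993) derived the second term in the risk of a periodic smoothing spline whose order and smoothing parameter are chosen by linearized versions of modified maximum likelihood (MML) or generalized cross validation (GCV). He left open whether his results hold for the estimates themselves. We settle this question, assuming Gaussian errors as he did. Suppose the regression function follows the associated Gaussian model on the $d$-dimensional torus, with spectral exponent $\nu>d$, and the design has a bounded limiting density at sufficiently fine scales. The excess total squared error at the design points, in units of the error variance, then tends to $2d/\nu$ for MML and to $4(1+d/\nu)/3$ for GCV, whatever the density. GCV must be kept away from interpolation, and for uneven designs the search region is mildly restricted. For evenly spaced observations on the circle, we also treat every fixed function whose squared Fourier coefficients are on average proportional to $k^{-\nu}$, $\nu>2$. The constants differ from the published ones, and for almost every sample path each method beats the other at infinitely many sample sizes.

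*Key words and phrases.* Nonparametric regression, kriging, generalized cross validation, modified maximum likelihood, regret.

**1. Introduction.** A smoothing spline has two tuning constants: the order of the derivative that is penalized and the weight given to the penalty. Stein (1993) let the order vary continuously and compared MML and GCV as ways of choosing both. First-order results [Wahba (1985) and Li (1986)] cannot separate two methods that are both asymptotically optimal, so he computed the second term in the risk. His expansions concern linearizations about the true parameter, which cannot be computed from data. He conjectured that they also hold for the actual estimates.

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ lie in the torus $[0,1)^d$ and the $\varepsilon_i$ are iid $N(0,\sigma^2)$, with $\sigma^2$ unknown. The estimates of $\mathbf f=(f(x_1),\dots,f(x_n))'$ are the best linear unbiased predictors under a model in which $f$ has an unknown constant mean and
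$$\operatorname{cov}\{f(x),f(y)\}=\tfrac12\theta_1\sigma^2\sum_{k\in\mathbb Z^d\setminus0}|k|^{-\theta_2}\cos\{2\pi k'(x-y)\},\tag{1.1}$$
where $\theta_1>0$ and $\theta_2>d$. For $d=1$ these are the periodic smoothing splines of order $\theta_2/2$.

Put $m=n-1$, and let $U$ be an $n\times m$ matrix whose columns are orthonormal and orthogonal to the constants. Write $\sigma^2K_\theta$ for the covariance matrix of $U'\mathbf f$ under (1.1). The predictor is
$$\hat{\mathbf f}_\theta=Y-UR_\theta Z,\qquad Z=U'Y,\qquad R_\theta=(I+K_\theta)^{-1}.$$
Define the risk and the regret of an estimate $\check\theta$ by
$$\mathcal E(\check\theta)=\sigma^{-2}E|\hat{\mathbf f}_{\check\theta}-\mathbf f|^2,\qquad \Delta_n(\check\theta)=\mathcal E(\check\theta)-\inf_\theta\mathcal E(\theta),$$
the infimum being over nonrandom $\theta$. The risk grows like a power of $n$, and the problem is to find its term of order 1. A bad choice of $\theta$ can produce a loss of order $n$, so even events of probability $1/n$ matter.

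Several related results are known. For cubic splines, following Stein (1990), Kou (2003) showed that $C_p$ loses efficiency by a factor of $10/3$ under the stochastic model. For fixed functions, Kou (2004) split the regret into bias, variability and covariance terms and bounded their orders. With the order estimated, Serra and Krivobokova (2017) obtained consistency and adaptive rates, and Petit (2022) proved first-order optimality of the plug-in predictor for noiseless data on the circle. Castruccio (2026) proved asymptotic normality and efficiency of likelihood estimates of covariance parameters, allowing noise, irregular designs and unknown smoothness. Second-order approximations to plug-in prediction error go back to Kackar and Harville (1984) and were justified for mixed linear models by Das, Jiang and Rao (2004). Rivera (2026) gives a fixed-domain version in which the moment bounds and the linearization of the estimate are assumed. None of these results gives the limiting regret in the present problem.

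Sections 2 and 3 assume that (1.1) is correct. We prove Stein's expansions for the global optimizers, reduce the constants to closed form, and extend them to any dimension and to designs with a bounded limiting density. For GCV we require the residual degrees of freedom to be at least a fixed fraction of $m$, and we show that the conjecture fails if GCV is unrestricted. For uneven designs we also place weak bounds on $\theta$.

Section 4 treats fixed functions observed at evenly spaced points on the circle. We assume only the averaged decay condition that Stein used for first-order results. Under his stronger second-order condition MML does beat GCV, but with constants different from his. The exponent in that condition is sharp, and beyond it GCV can win. Proofs are in the Appendices.

**2. Estimating the two parameters.** In this section and the next, $f$ is Gaussian, independent of the errors, and satisfies (1.1) with $\theta=\theta^0=(c,\nu)$. Expectations include the randomness of $f$. The design is nonrandom, may change with $n$, and satisfies the following condition.

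CONDITION D. For some $\gamma>1/\nu$ there are partitions of the torus into equal cubes of side at most $n^{-\gamma}$ for which the histograms $p_n$ of the design are uniformly bounded and converge in $L^1$ to a probability density $p$.

The *evenly spaced design*, meaning $d=1$ and $x_i=(i-1)/n$, satisfies this condition. So does almost every iid sequence from a bounded density, by Bernstein's inequality with $1/\nu<\gamma<1/d$. The density may vanish on part of the torus.

For the evenly spaced design, let $\Theta$ be the entire parameter space $(0,\infty)\times(1,\infty)$. For other designs, let $\Theta=(0,e^n]\times[\nu_0,\infty)$, with any fixed $\nu_0\in(d,\nu)$. The MML estimate $\hat\theta$ minimizes
$$\ell_1(\theta)=m\log(Z'R_\theta Z)-\log\det R_\theta$$
over $\Theta$. The GCV estimate $\tilde\theta$ minimizes
$$\ell_2(\theta)=m\log(Z'R_\theta^2Z)-2m\log\operatorname{tr}R_\theta$$
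over those $\theta\in\Theta$ for which
$$\operatorname{tr}R_\theta\ge\kappa m,\tag{2.1}$$
where $\kappa\in(0,1)$ is arbitrary but fixed. When there is no unique minimizer, a fixed value of $\theta$ is used.

Put $\alpha=d/\nu$, $b=(cn/2)^{1/\nu}$ and $N=b^d$. We use the coordinates $u=u(\theta)$ given by
$$u_1=\log(\theta_1/c)-(\theta_2-\nu)\log b,\qquad u_2=\theta_2-\nu.$$
For $x$ in the torus and $\xi\in\mathbb R^d$, let
$$r=\{1+p(x)|\xi|^{-\nu}\}^{-1},\qquad h=1-r,\qquad z=(1,-\log|\xi|)'.$$
For $j\ge1$ and $l\ge0$, define the positive definite matrices
$$M_{jl}=\iint h^jr^l\,zz'\,dx\,d\xi.\tag{2.2}$$

PROPOSITION 2.1. *Under the assumptions of this section,*
$$N^{1/2}u(\hat\theta)\to_{\mathcal L}N(0,2M_{20}^{-1}),\qquad N^{1/2}u(\tilde\theta)\to_{\mathcal L}N(0,2M_{21}^{-1}M_{22}M_{21}^{-1}).$$

The first limit is the analogue for this model of the likelihood theory cited above. The second extends (2.5) of Stein (1993) to the actual GCV estimate.

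**3. Prediction under the stochastic model.** The covariance matrices in Proposition 2.1 depend on the design density. The limiting regrets do not.

THEOREM 3.1. *Under the Gaussian model and Condition D, the estimates defined in Section 2 satisfy*
$$\Delta_n(\hat\theta)\to\frac{2d}{\nu},\qquad \Delta_n(\tilde\theta)\to\frac43\Bigl(1+\frac d\nu\Bigr).$$

For the evenly spaced design, all design points have the same mean square error, and $\mathcal E(\theta^0)\sim2\pi b/\{\nu\sin(\pi/\nu)\}$. Thus (3.3) and (3.4) of Stein (1993) hold for the estimates themselves, with
$$\gamma_M(\nu)=\frac{\sin(\pi/\nu)}{\pi},\qquad \gamma_C(\nu)=\frac{2(\nu+1)}3\,\gamma_M(\nu).$$
At $\nu=4$ these are $0.225$ and $0.750$, as in his Table 1. Their ratio is the factor $10/3$ that Kou (2003) found with the order known.

GCV is known to choose a nearly interpolating spline occasionally [Wahba and Wang (1995)]. When the order is free, this happens often enough that (2.1) cannot simply be dropped.

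PROPOSITION 3.2. *Assume the Gaussian model and the evenly spaced design. Let $\check\theta$ be any function of $Z$ at which $Z'R_\theta^2Z/(\operatorname{tr}R_\theta)^2$ is at most twice its infimum over the entire parameter space. Then $\liminf n^{-1/2}\Delta_n(\check\theta)>0$ as $n\to\infty$ through even values.*

For $\nu>2$, unrestricted GCV therefore fails to attain even the first-order risk.

**4. Prediction of a deterministic regression function.** Now let the design be evenly spaced, and let $f(x)=\sum_kf_ke^{2\pi\mathrm ikx}$ be a fixed real function. Expectations are over the errors only. Put
$$\omega_k=2k^\nu|f_k|^2/(c\sigma^2),$$
and suppose that, for some $c>0$ and $\nu>2$,
$$\frac1k\sum_{j=1}^k\omega_j\to1.\tag{4.1}$$
This restates (4.4) of Stein (1993), and it implies absolute convergence of the Fourier series. We keep the estimates and notation of Section 2, with $d=1$ and $p=1$.

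Let $\theta^\dagger$ minimize $\sigma^{-2}E(Z'R_\theta Z)-\log\det R_\theta$, so that it maximizes the expected log likelihood. We show that it exists and is unique for large $n$. Its regret
$$B_n=\mathcal E(\theta^\dagger)-\inf_\theta\mathcal E(\theta)\ge0$$
is a nonrandom measure of the bias of MML.

THEOREM 4.1. *For the evenly spaced design and every $f$ satisfying (4.1) with $\nu>2$, the estimates defined in Section 2 satisfy*
$$\Delta_n(\hat\theta)=\Bigl(\frac2\nu+B_n\Bigr)\{1+o(1)\}$$
*and*
$$\Delta_n(\tilde\theta)\to\delta(\nu)=\frac43\Bigl(1+\frac1\nu\Bigr)+2\operatorname{tr}(M_{21}^{-1}M_{42}).$$

The comparison of the two methods therefore depends on whether $B_n$ is below or above $\delta(\nu)-2/\nu$. Both cases occur.

COROLLARY 4.2. *In the setting of Theorem 4.1:*

(a) *If $\sum_{j\le k}(\omega_j-1)=o(k^{1/2})$, then $\Delta_n(\hat\theta)\to2/\nu$ and $\mathcal E(\theta^0)-\inf_\theta\mathcal E(\theta)\to0$.*

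(b) *If $\omega_k=1+Ak^{-1/2}$ with $A>0$, then $\Delta_n(\hat\theta)\to2/\nu+C_\nu A^2$ for some $C_\nu>0$. Hence GCV is asymptotically better when $A$ is large.*

(c) *Almost every sample path of the Gaussian process (1.1) with $\theta=(c,\nu)$ satisfies (4.1). For almost every such path, held fixed, every number in $[2/\nu,\infty)$ is a limit point of $\Delta_n(\hat\theta)$.*

Stein's second-order condition (5.1) is $\omega_k=1+O(k^{-1/2-\epsilon})$. Part (a) covers it, and part (b) shows that $\epsilon$ cannot be 0. Part (c) shows that the advantage of MML in Theorem 3.1 holds on average over paths, but not path by path.

Using $r$ as the variable in (2.2) gives beta integrals. With $\Psi$ the trigamma function,
$$2\operatorname{tr}(M_{21}^{-1}M_{42})=\frac{(1+\alpha)(2-\alpha)(3-\alpha)}{30}\left[1+\frac{\Psi(2+\alpha)+\Psi(4-\alpha)+\bigl(\frac1{1+\alpha}-\frac1{2-\alpha}-\frac1{3-\alpha}\bigr)^2}{\Psi(1+\alpha)+\Psi(2-\alpha)}\right].$$
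For $\nu=4$, the limiting regrets in case (a) are $0.50$ and $1.96$. Stein's (5.4), (5.5) and Table 2 correspond to $0.06$ and $0.27$, so those formulas do not hold for the actual estimates. One source of the difference is the covariance between the estimate and the loss, which his Appendix C treats as negligible.

His simulations are closer to the present values. For his function $f_1$, $n$ times the difference between the mean errors of the two methods is $1.3$ at $n=400$ and $2.1$ at $n=1600$. Our limit is $1.46$, whereas his formulas give $0.21$.

## APPENDICES

We take $\sigma=1$ and write $Z=g+e$, with $g=U'\mathbf f$ and $e=U'\varepsilon$. The *stochastic case* is that of Section 2, and the *fixed case* is that of Section 4. We index quantities by $u$ or $\theta$ as convenient, so $R_0$ and $K_0$ correspond to $\theta^0$. The index $a$ is 1 for MML and 2 for GCV. The Schatten norms are $\|\cdot\|_q$, the operator norm is $\|\cdot\|$, and $C$ denotes positive constants.

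We write $O_*$ and $o_*$ for bounds that hold in $L^q$ for every finite $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$.

If $X$ is a polynomial of degree at most 2 in Gaussian variables, then $\|X-EX\|_{L^q}\le(q-1)\operatorname{sd}(X)$ for $q\ge2$ [Janson (1997), Chapter 5]. Hence, for any $\epsilon>0$, polynomially many such variables are w.o.p. all within $n^\epsilon$ standard deviations of their means.

**Appendix A. Traces and quadratic forms.** Let $\psi_k=n^{-1/2}U'(e^{2\pi\mathrm ik'x_j})_{j\le n}$, so that $|\psi_k|\le1$. For a real even function $\phi$, put
$$T(\phi)=\sum_{k\ne0}\phi(k/b)\psi_k\psi_k^*.$$
Then $K_u=T(s_u)$, where $s_u(\xi)=|\xi|^{-\nu}e^{u'z}$. If $\phi\ge0$, each summand is at most $T(\phi)$, so
$$\phi(k/b)\,\psi_k^*\{I+T(\phi)\}^{-1}\psi_k\le\min\{1,\phi(k/b)\}.\tag{A.1}$$
Put $\epsilon_0=\min(1,\nu-d)/16$, $\mathcal U=[-\epsilon_0,\epsilon_0]^2$ and $\eta_0=\min\{d,(\nu-d)/2\}$.

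LEMMA A.1. *Let $q\ge1$ and $0\le\eta<\eta_0/q$. Uniformly over $u\in\mathcal U$ and $|\phi|\le s_u\max(|\xi|,1/|\xi|)^\eta$,*
$$\|R_u^{1/2}T(\phi)R_u^{1/2}\|_q\le CN^{1/q}.$$
*In particular, $\operatorname{tr}(I-R_u)=O(N)$.*

PROOF. Splitting $\phi$ into positive and negative parts, we may assume $\phi\ge0$. Let $P_j$ be the matrix obtained when $\phi$ is $s_u$ restricted to the shell $e^j\le|\xi|<e^{j+1}$. The shell contains at most $CNe^{jd}$ points $k/b$. Thus $0\le P_j\le I$ and, by (A.1), $\operatorname{tr}P_j\le CNe^{-\eta_0|j|}$. The required norm is at most
$$C\sum_je^{\eta|j|}\|P_j\|_q\le CN^{1/q}\sum_je^{(\eta-\eta_0/q)|j|}.\qquad\square$$

Let $D_i=R_0^{1/2}T(s_0z_i)R_0^{1/2}$, so that $\partial R_u/\partial u_i=-R_0^{1/2}D_iR_0^{1/2}$ at $u=0$. Let $\mathcal N(A,t)$ be the number of eigenvalues of $A$ greater than $t$. The next lemma is of the type introduced by Kac, Murdock and Szegő (1953).

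LEMMA A.2. (i) *For integers $l,l'\ge0$, $N^{-1}\operatorname{tr}(R_0^lD_iR_0^{l'}D_j)\to(M_{2,l+l'})_{ij}$.*

(ii) *Let $\phi_n=(\rho_n/|\xi|)^{q_n}$, where $\rho_n\to\rho\in(0,\infty)$ and $q_n\to q\in(d,\infty)$. For $t>0$,*
$$N^{-1}\mathcal N(T(\phi_n),t)\to C(q)\rho^dt^{-d/q},$$
*where $C(q)$ is $\int p^{d/q}$ times the volume of the unit ball.*

(iii) *If $\chi\in C_c^\infty(\mathbb R^d\setminus0)$ is even, nonnegative and not zero, then $\mathcal N(T(\chi),\epsilon)\ge\epsilon N$ for some $\epsilon>0$ and all large $n$.*

PROOF. We first show that, for even $\phi_1,\dots,\phi_l\in C_c^\infty(\mathbb R^d\setminus0)$,
$$\|T(\phi_i)\|\le C,\qquad N^{-1}\operatorname{tr}\prod_iT(\phi_i)\to\int p^l\int\prod_i\phi_i.\tag{A.2}$$
Let $\Gamma_i(x)=\sum_k\phi_i(k/b)e^{2\pi\mathrm ik'x}$ and $w(x)=N(1+b|x|)^{-d-1}$, with $|x|$ the distance to 0 on the torus. Poisson summation gives $|\Gamma_i|+|\nabla\Gamma_i|/b\le Cw$. Also $\int w\le C$, and $w$ varies by a bounded factor over distances $O(1/b)$. Since $p_n$ is bounded, the matrix with entries $n^{-1}\Gamma_i(x_j-x_{j'})$ has bounded absolute row sums. Its compression by $U$ is $T(\phi_i)$, which proves the norm bound.

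As $I-UU'$ has rank one, the trace in (A.2) is within $O(1)$ of the integral of $\prod_i\Gamma_i(y_i-y_{i+1})$, where $y_{l+1}=y_1$ and each $y_i$ has the empirical distribution of the design. The Lebesgue integral of $\prod_iw(y_i-y_{i+1})$ is $O(N)$, as we see by bounding one factor by $N$ and integrating the others in turn.

The cells have diameter $o(1/b)$, so spreading each $y_i$ uniformly over its cell changes the integral by $o(N)$. Replacing $p_n$ by $p$ changes it by $O(N\int|p_n-p|)$. Replacing each $p(y_i)$ by $p(y_1)$ changes it by at most
$$CN\iint w(x)|p(y+x)-p(y)|\,dy\,dx=o(N).$$
What remains is $\int p^l\sum_k\prod_i\phi_i(k/b)$, and (A.2) follows. Part (iii) holds because $T(\chi)$ has bounded norm while its trace and the trace of its square are both of exact order $N$.

Now let $0\le\chi\le1$ be an even cutoff in $C_c^\infty(\mathbb R^d\setminus0)$ that equals 1 on a large annulus. By the Sherman–Morrison formula, adding $t\psi_k\psi_k^*$ to a matrix that is at least $I$ lowers the trace of the inverse by at most $\min(1,t)$. Hence
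$$\bigl\|\{I+T(\chi\phi_n)\}^{-1}-\{I+T(\phi_n)\}^{-1}\bigr\|_1\le\sum_{\chi(k/b)<1}\min\{1,\phi_n(k/b)\}\le\epsilon N,\tag{A.3}$$
where $\epsilon\to0$ as the annulus grows. Replacing $\chi\phi_n$ by its limit $\chi\phi$ changes the inverse by a further $o(N)$ in trace norm.

We may then approximate the inverse in operator norm by polynomials in $T(\chi\phi)$. Since $\|T(\chi\phi)\|_1=O(N)$, (A.2) gives, for each $l\ge1$,
$$N^{-1}\operatorname{tr}\bigl[I-\{I+T(\phi_n)\}^{-1}\bigr]^l\to\iint\Bigl(\frac{p\phi}{1+p\phi}\Bigr)^l.$$
By the method of moments, the limit in (ii) is the volume of $\{p\phi>t\}$, as claimed.

For (i), the shell bound in Lemma A.1 shows that replacing $s_0z_i$ by $\chi s_0z_i$ changes $D_i$ by at most $\epsilon N^{1/2}$ in $\|\cdot\|_2$. The trace becomes $\operatorname{tr}\{R_0^{l+1}T(\chi s_0z_i)R_0^{l'+1}T(\chi s_0z_j)\}$. Holding $\chi$ fixed, apply (A.3) with a second cutoff to $R_0$, followed by polynomial approximation and (A.2). Then let the second and first cutoffs tend to 1, in that order. □

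For the evenly spaced design, take the columns of $U$ to be the real Fourier vectors in order of frequency, and put $t_i=\lceil i/2\rceil/b$. Then $T(\phi)$ is diagonal with entries $\sum_l\phi(t_i+ln/b)$. By convexity and symmetry, the entries of $K_\theta$ are nonincreasing in $i$. Write $s_i\asymp t_i^{-\nu}$ for those of $K_0$, and $r_i(u)$ for those of $R_u$, with $r_i=r_i(0)$.

Differentiating an entry of $K_u$ multiplies its size by at most a power of $C(1+|\log t_i|)$. Hence, for any derivative $\partial$ in $u$ of positive order,
$$|\partial\{r_i(u)^a\}|\le CW(t_i)\quad\text{on }\mathcal U,\qquad W(t)=\min(t,1/t)^{\nu-1/4}.\tag{A.4}$$

In the fixed case, write $g=g^\circ+g^\bullet$, where $g^\circ$ comes from the frequencies $|k|<n/2$. Direct calculation, and the Cauchy–Schwarz inequality within each residue class modulo $n$, give
$$(g^\circ_{2k-1})^2+(g^\circ_{2k})^2=2(b/k)^\nu\omega_k,\qquad |g^\bullet|^2\le Cn\sum_{k\ge n/2}(k/n)^{\nu/2}|f_k|^2=O(n^{2-\nu}).\tag{A.5}$$
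By (4.1), $\sum_{j\le k}\omega_j\le Ck$, so summation over dyadic blocks gives
$$\sum_i\min(1,t_i)^{\nu-1/4}g_i^2=O(N).\tag{A.6}$$
Also by (4.1), the measures with mass $\omega_k/b$ at $k/b$ converge vaguely to Lebesgue measure. Using the same dyadic bounds near 0 and infinity, we get
$$\sum_iA_i(g_i^2-s_i)=o(N)\tag{A.7}$$
whenever $|A_i|\le CW(t_i)$ and, for some continuous $A$, $A_i-A(t_i)\to0$ uniformly for $t_i$ in compact subsets of $(0,\infty)$.

In both cases, define
$$Q_a(u)=Z'R_u^aZ,\qquad L(u)=|R_uZ-e|^2,$$
$$F_1=EQ_1-\log\det R_u,\qquad F_2=EQ_2-2\operatorname{tr}R_u.$$
Then $\mathcal E(\check\theta)=1+EL(u(\check\theta))$, and $\mathcal E=n+F_2$ at nonrandom arguments.

LEMMA A.3. *In both cases, if $X$ is $Q_1$, $Q_2$ or $L$, and $\partial$ is a derivative of positive order, then*
$$\sup_{\mathcal U}|E\,\partial X|=O(N),\qquad\sup_{\mathcal U}|\partial X-E\,\partial X|=O_*(N^{1/2}).$$
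*Moreover, $Q_a(0)=EQ_a(0)+O_*(n^{1/2})$. Uniformly on $\mathcal U$, the quantities $EQ_a-m$, $\partial\operatorname{tr}R_u$ and $\partial\log\det R_u$ are $O(N)$, and*
$$\nabla^2F_a(u)=aN\{M_{2,a-1}+O(|u|)+o(1)\}.\tag{A.8}$$

PROOF. We have $\partial(R_u^a)=R_u^{1/2}AR_u^{1/2}$, where $A$ is a finite sum of products of $R_u$ and matrices $R_u^{1/2}(\partial'K_u)R_u^{1/2}$, each product containing at least one of the latter. Lemma A.1 and Hölder's inequality give $\|A\|_q=O(N^{1/q})$ for every $q\ge1$. The same argument bounds the derivatives of the trace and log determinant.

In the stochastic case, $R_u^{1/2}Z$ has covariance $V=R_u+R_u^{1/2}K_0R_u^{1/2}$. Lemma A.1 gives $\|V-R_u\|_q=O(N^{1/q})$ for $q\le4$. Thus $\partial Q_a$ has mean $\operatorname{tr}AV=O(N)$ and variance at most $2\|AV\|_2^2=O(N)$. Likewise, $e'(\partial R_u)Z$ has mean $O(N)$ and variance at most $2\operatorname{tr}(AVA)=O(N)$. This covers $L=Q_2-2e'R_uZ+|e|^2$.

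In the fixed case, these means and variances are at most $C\sum W(t_i)(1+g_i^2)=O(N)$, by (A.4) and (A.6). In both cases, the supremum of a function on the square $\mathcal U$ is at most a constant times the sum of the $L^1(\mathcal U)$ norms of its derivatives of orders 0, 1 and 2. The Gaussian moment inequality therefore gives the uniform bound.

In the stochastic case $EQ_1(0)=m$, $EQ_2(0)=\operatorname{tr}R_0$, and both variances are at most $2m$. In the fixed case, (A.6) shows that the means are $m+O(N)$ and the variances are $O(n)$.

Finally, in the stochastic case, differentiation gives $\nabla F_a(0)=0$ and $\{\nabla^2F_a(0)\}_{ij}=a\operatorname{tr}(R_0^{a-1}D_iD_j)$. In the fixed case the Hessian differs from this by $o(N)$, by (A.7). Lemma A.2 and the bound on third derivatives give (A.8). □

**Appendix B. Locating the global minima.**

PROPOSITION B.1. *Fix $\epsilon>0$. In both cases, w.o.p., $\ell_a(\theta)>\ell_a(\theta^0)$ for all $\theta\in\Theta$ with $|u(\theta)|\ge\epsilon$, subject to (2.1) when $a=2$. In the fixed case, for large $n$, $F_a(\theta)>F_a(\theta^0)$ whenever $|u(\theta)|\ge\epsilon$.*

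We first show that the eigenvalues identify the parameter. The lemma also applies along subsequences.

LEMMA B.2. *Let $\Sigma_n=\tau_n(I+K_{\theta^{(n)}})$, with $\tau_n>0$ and $\theta^{(n)}\in\Theta$. If $N^{-1}\mathcal N(\Sigma_n,1+t)\to C(\nu)t^{-\alpha}$ for every $t>0$, then $u(\theta^{(n)})\to0$.*

PROOF. Write $\Sigma_n=\tau_nI+T(\phi_n)$, where $\phi_n=(\rho_n/|\xi|)^{q_n}$ and $q_n=\theta^{(n)}_2$. Since $N=o(m)$, we have $\limsup\tau_n\le1$. Pass to a subsequence on which $\tau_n\to\tau$, $\rho_n\to\rho\in[0,\infty]$ and $q_n\to q\in[d,\infty]$.

For uneven designs, $q\ge\nu_0>d$. For the evenly spaced design, let $\mu_n(k)$ be the eigenvalue of $\Sigma_n$ at frequency $k\le n/2$. The hypothesis gives $\mu_n(\lceil tb\rceil)\to1+t^{-\nu}$. By convexity, $\mu_n(k)-\phi_n(k/b)$ is positive and increasing in $k$, so $k^{q_n}\mu_n(k)$ is increasing. If $q$ is finite, $t^q(1+t^{-\nu})$ is therefore nondecreasing, which forces $q\ge\nu$. Thus $q>d$ for every design.

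By (A.1), $\mathcal N(T(\phi_n),1)\le2\sum_k\min\{1,\phi_n(k/b)\}\le C\rho_n^dN$, so $\rho>0$. If $\rho$ or $q$ were infinite, $\phi_n$ would tend to infinity uniformly on some annulus. Lemma A.2(iii) would then bound $C(\nu)t^{-\alpha}$ below by a positive constant for all $t$, which is impossible.

Lemma A.2(ii) now gives $C(q)\rho^d(t+1-\tau)^{-d/q}=C(\nu)t^{-\alpha}$ for all $t>0$. Hence $\tau=1$, $q=\nu$ and $\rho=1$. □

Put $\bar R_\theta=mR_\theta/\operatorname{tr}R_\theta$. GCV minimizes $|\bar R_\theta Z|^2$, and $\|\bar R_\theta\|\le1/\kappa$ under (2.1). For MML,
$$\ell_1(\theta)+m-m\log m=\min_{\tau>0}\{Z'R_\theta Z/\tau-\log\det(R_\theta/\tau)\}.\tag{B.1}$$

PROOF OF PROPOSITION B.1 FOR THE EVENLY SPACED DESIGN. Let $\lambda=\log n$ and $X_i=Z_i^2$. W.o.p., $\min_iX_i\ge e^{-\lambda^2}$ and, for every interval of indices,
$$l-\lambda l^{1/2}\le\sum_{j<i\le j+l}X_i\le l+C\{\lambda l^{1/2}+\lambda^2+s_{j+1}(j+\lambda^2)\}.\tag{B.2}$$
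To see this, recall that each of the events $\chi_l^2\le l-2\sqrt{lx}$ and $\chi_l^2\ge l+2\sqrt{lx}+2x$ has probability at most $e^{-x}$ [Laurent and Massart (2000)]. The sum in (B.2) is stochastically larger than $\chi_l^2$, which gives the lower bound.

For the upper bound, w.o.p. $2\sum g_ie_i\le\lambda^2+\sum g_i^2$ on every interval. Also $\sum_{i\le j}g_i^2/s_i\le C(j+\lambda^2)$ for all $j$. This holds w.o.p. in the stochastic case, and for $g^\circ$ in the fixed case. Dyadic summation and (A.5) give $\sum_{i>j}g_i^2\le Cs_{j+1}(j+\lambda^2)+1$, as needed.

We may also require every interval sum, and $Q_2(0)$, to be within $b^{1/4}$ standard deviations of its mean. Along any sequence of outcomes in the resulting events, $Q_2(0)/m\to1$ and
$$\frac1{2b}\sum_{2bt<i\le2bt'}X_i\to\int_t^{t'}(1+\xi^{-\nu})\,d\xi,\qquad0<t<t'<\infty.\tag{B.3}$$

Suppose that for infinitely many $n$ there are such an outcome and an admissible $\theta$ with $|u(\theta)|\ge\epsilon$ and $\ell_a(\theta)\le\ell_a(\theta^0)$. Define
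$$\Lambda_1(y)=\sum(y_iX_i-\log y_i),\qquad\Lambda_2(y)=\sum(y_i^2X_i-2y_i).$$
Let $y$ be the diagonal of $mR_\theta/Q_1(\theta)$ if $a=1$, and of $\bar R_\theta$ if $a=2$. Then $y$ is nondecreasing, and it is bounded if $a=2$. With $r=(r_i)$,
$$\Lambda_a(y)\le\Lambda_a(r)+o(b).\tag{B.4}$$
For $a=1$ this follows from (B.1). For $a=2$ it holds because multiplying $r$ by $\rho=m/\operatorname{tr}R_0$ changes $\Lambda_2$ by $(\rho-1)\{(\rho+1)Q_2(0)-2\operatorname{tr}R_0\}=o(b)$.

We decompose both criteria by level sets, a device from isotonic regression [Barlow, Bartholomew, Bremner and Brunk (1972)]. Let $j(v)=\#\{i:y_i<v\}$ and $j_0(v)=\#\{i:r_i<v\}$. Then
$$\Lambda_a(y)-\Lambda_a(r)=\int_0^\infty av^{a-1}G(v)\,dv,\qquad G(v)=\Bigl(\sum_{i\le j_0(v)}-\sum_{i\le j(v)}\Bigr)\Bigl(X_i-\frac1v\Bigr).$$
Put $\eta=|1/v-1|$ and $l=|j(v)-j_0(v)|$.

For $v>1$ we have $j_0=m$, and (B.2) gives
$$G\ge l\eta-\lambda l^{1/2}\ge-\min(\lambda^2/\eta,\lambda n^{1/2}).$$
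For $v>2$, $G$ can be negative only if $l<4\lambda^2$, so $G\ge-4\lambda^2/v$. Also $G\ge0$ for $v>e^{\lambda^2}$, and $G=0$ for $v>1/\kappa$ when $a=2$. The integral over $v>1$ is therefore at least $-C\lambda^4$.

For $v<1$ we have $j_0\le Cb\eta^{-1/\nu}$. If $j\le j_0$, then $G\ge-j_0/v$. If $j>j_0$, use (B.2) and $s_{j_0+1}\le\min(\eta,Cn)$. In either event,
$$G\ge-Cb\,v^{-1}\eta^{-1/\nu}-C\{\min(\lambda^2/\eta,\lambda n^{1/2})+\lambda^2+\lambda^2\min(\eta,n)\}.$$
The function $v^{-1}\eta^{-1/\nu}$ is integrable on $(0,1)$, and the term in braces has integral $O(\lambda^3)$.

By Helly's theorem, we may assume $j(v)/(2b)\to t(v)\in[0,\infty]$ for all $v\in(0,1)$. We know that $j_0(v)/(2b)\to t_0(v)=\eta^{-1/\nu}$. If $0<t(v)<\infty$, (B.3) gives
$$\frac{G(v)}{2b}\to\int_{t_0(v)}^{t(v)}(\eta-\xi^{-\nu})\,d\xi,$$
which is positive unless $t(v)=t_0(v)$. If $t(v)=0$, then $G(v)/b\to\infty$ by (B.3) and $X_i\ge0$. If $t(v)=\infty$, the same follows from (B.2).

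Fatou's lemma and (B.4) now force $t=t_0$ almost everywhere, and hence everywhere by monotonicity. Lemma B.2, applied to $\operatorname{diag}(1/y_i)$, gives $u(\theta)\to0$, a contradiction.

In the fixed case, $X_i=1+g_i^2$ also satisfies (B.2) and (B.3). The same argument, with $y$ the diagonal of $R_\theta$, proves the assertion about $F_a$. □

PROOF OF PROPOSITION B.1 FOR OTHER DESIGNS. Only the stochastic case arises. There is an $\epsilon'>0$ such that, for large $n$, all $\tau>0$ and all $\theta\in\Theta$ with $|u(\theta)|\ge\epsilon$, the eigenvalues $\mu_i$ of $R_\theta/\tau-R_0$ satisfy
$$\sum_i\min(1,\mu_i^2)\ge\epsilon'N.\tag{B.5}$$
Otherwise, along a subsequence, this matrix would be the sum of one of rank $o(N)$ and one of norm $o(1)$. Weyl's inequalities and Lemma A.2(ii) would then verify the hypothesis of Lemma B.2 for $\tau R_\theta^{-1}$, a contradiction.

Next we divide $\Theta$ into $O(n^7)$ cells, within each of which $I+K_\theta\le(1+Cn^{-2})(I+K_{\theta'})$. Since $\|K_\theta\|\le Cn\theta_1$, the points with $\theta_1\le n^{-3}$ form one cell. For the others, round $\log\theta_1$ to a multiple of $n^{-2}$. At a fixed $\theta_1$, the matrices $I+K_\theta$ decrease with $\theta_2$, and their log determinants lie in $[0,Cn^2]$. Classify them by the integer part of $n^2\log\det(I+K_\theta)$. This suffices because $0<A\le A'$ implies $A'\le(\det A'/\det A)A$.

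W.o.p., $1\le|Z|^2\le n^2$. Then $\ell_1$ varies by $O(1)$ on each cell, as does $|\bar R_\theta Z|^2$ under (2.1). It is therefore enough to consider one admissible point with $|u|\ge\epsilon$ from each cell that contains one.

For MML, the minimizing $\tau$ in (B.1) lies in $[e^{-2n},n^2]$, and we may round $\log\tau$ to a multiple of $1/n$ at cost $O(1)$. For each of the polynomially many pairs $(\theta,\tau)$, put
$$A=R_0^{-1/2}R_\theta R_0^{-1/2}/\tau,\qquad\Lambda=\zeta'(A-I)\zeta-\log\det A,$$
where $\zeta=R_0^{1/2}Z$ is standard normal. If the assertion fails, then $\Lambda\le C$ for one of these pairs.

We use the standard bound on the square root of a likelihood ratio, as in Wong and Shen (1995). If $y_i$ are the eigenvalues of $A$, then
$$Ee^{-\Lambda/4}=\prod_i\Bigl(\frac{2y_i^{1/2}}{1+y_i}\Bigr)^{1/2}\le\exp\Bigl[-C^{-1}\sum_i\min\{1,(y_i-1)^2\}\Bigr].$$
The singular values of $A-I$ dominate those of $R_\theta/\tau-R_0$, so (B.5) bounds the right side by $e^{-\epsilon'N/C}$. Markov's inequality and a union bound finish this case.

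For GCV, let $K_-$ be $K_0$ with its eigenvalues truncated at $N^{1/4}$, and put $R_-=(I+K_-)^{-1}$. Then $0\le R_--R_0\le N^{-1/4}(I-R_0)$, so $\|R_--R_0\|_1=o(N)$. Write $g=g_-+g_+$, with independent centered Gaussian terms and $\operatorname{cov}g_-=K_-$. Consider
$$H(\theta)=|\bar R_\theta Z|^2-|e|^2=|\bar R_\theta g|^2+2g'\bar R_\theta^2e+e'(\bar R_\theta^2-I)e.$$
Since $\operatorname{tr}\bar R_\theta=m$, its mean given $g_+$ is
$$\mu=E(|\bar R_\theta g|^2\mid g_+)+\|\bar R_\theta-I\|_2^2.$$
Each of its three terms has conditional variance at most $CN^{1/4}\mu$. Hence, w.o.p., at all the selected points,
$$H(\theta)\ge\mu-N^{1/4}\mu^{1/2}\ge(1-N^{-1/4})\mu-N^{3/4}.$$
Furthermore, by (B.5),
$$\begin{aligned}\mu&\ge\operatorname{tr}\{\bar R_\theta^2(I+K_-)\}-m\\&=\operatorname{tr}\{(\bar R_\theta-R_-)^2(I+K_-)\}+\operatorname{tr}(I-R_-)\\&\ge\epsilon'N/2+\operatorname{tr}(I-R_0)-o(N).\end{aligned}$$
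On the other hand, $EH(\theta^0)=m^2/\operatorname{tr}R_0-m=\operatorname{tr}(I-R_0)+o(N)$. Since $\|\bar R_0K_0\bar R_0\|\le C$, the three terms of $H(\theta^0)$ have unconditional variance $O(N)$. So w.o.p. $H(\theta)\ge H(\theta^0)+\epsilon'N/4$ at all the selected points. □

**Appendix C. Proofs of the results in Sections 2–4.**

PROOF OF PROPOSITION 2.1. We derive an expansion that is valid in both cases. Fix $a$ and put $M=M_{2,a-1}$. In the stochastic case, let $\bar u^{(a)}=0$. In the fixed case, Proposition B.1 and (A.8) show that $F_a$ has a unique global minimizer $\bar u^{(a)}$ for large $n$, and that $\bar u^{(a)}\to0$. In both cases $\nabla F_a(\bar u^{(a)})=0$, and $\bar u^{(2)}$ minimizes the risk.

By Lemma A.3 there are events of overwhelming probability on which, uniformly on $\mathcal U$, $Q_a/m\to1$ and the first two derivatives of $Q_a$ are within $N^{2/3}$ of their means. On these events $\nabla^2\ell_a=\nabla^2F_a+o(N)$, because products of first derivatives contribute only $O(N^2/m)$. Thus $\nabla^2\ell_a\ge(N/C)I$ on a small fixed disc about 0, all of whose points are admissible for large $n$. By Proposition B.1, w.o.p. $\ell_a$ has a unique global minimizer $\hat u$, and it is interior to this disc.

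Put $m_1=m$ and $m_2=\operatorname{tr}R_{\bar u^{(2)}}$. At $\bar u^{(a)}$,
$$\nabla\ell_a=\frac m{Q_a}(\nabla Q_a-E\nabla Q_a)+\Bigl(\frac m{Q_a}-\frac m{m_a}\Bigr)E\nabla Q_a.$$
Here $Q_a-m_a=O_*(n^{1/2})$, since its mean is 0 in the stochastic case and $O(N)=o(n^{1/2})$ in the fixed case. On the events above, Lemma A.3 therefore gives
$$\nabla\ell_a(\bar u^{(a)})=-aS+o_*(N^{1/2}),\qquad S=-a^{-1}\{\nabla Q_a(0)-E\nabla Q_a(0)\}.$$

Redefine $\hat u=\bar u^{(a)}$ off these events. Strong convexity gives $\hat u-\bar u^{(a)}=O_*(N^{-1/2})$. Integrating the Hessian along the segment between the two points then gives
$$w:=N^{1/2}(\hat u-\bar u^{(a)})=M^{-1}N^{-1/2}S+o_*(1).\tag{C.1}$$

In the stochastic case, $S_i=\zeta'R_0^{a-1}D_i\zeta-\operatorname{tr}(R_0^{a-1}D_i)$, with $\zeta$ standard normal. Lemma A.2 gives $N^{-1}\operatorname{cov}S\to2M_{2,2a-2}$. Since $\|D_i\|\le\|D_i\|_4=O(N^{1/4})$, diagonalization and Lyapunov's theorem show that every linear combination of the $N^{-1/2}S_i$ is asymptotically normal. □

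PROOF OF THEOREMS 3.1 AND 4.1. For every $\theta$ we have $L\le2|Z|^2+2|e|^2=O_*(n)$. Redefining $\hat u$ has therefore changed the risk by $o(1)$. Let $L^c(u)=L(u)-EL(u)$, with the expectation taken at fixed $u$. As $EL^c(\bar u^{(a)})=0$, the regret is
$$E\{F_2(\hat u)-F_2(\bar u^{(2)})\}+E\{L^c(\hat u)-L^c(\bar u^{(a)})\}+o(1).$$

Put $v_n=N^{1/2}(\bar u^{(a)}-\bar u^{(2)})$. By (A.8) and Lemma A.3, the expressions in braces are, respectively,
$$(w+v_n)'\{M_{21}+o_*(1)\}(w+v_n)\quad\text{and}\quad N^{-1/2}\nabla L^c(0)'w+o_*(1).$$
By (C.1), $Ew\to0$. The regret is thus
$$\{1+o(1)\}v_n'M_{21}v_n+\operatorname{tr}(M_{21}M^{-1}VM^{-1})+\operatorname{tr}(M^{-1}\Omega)+o(1),\tag{C.2}$$
where $V$ and $\Omega$ are the limits of $N^{-1}\operatorname{cov}S$ and $N^{-1}\operatorname{cov}\{S,\nabla L(0)\}$, computed below. The vector $v_n$ is zero except for MML in the fixed case, where (A.8) gives
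$$B_n=\{1+o(1)\}v_n'M_{21}v_n.\tag{C.3}$$

To evaluate the traces, let $J=\nu^{-1}\begin{pmatrix}0&0\\1&0\end{pmatrix}$. Then $\xi'\nabla_\xi h=-\nu hr$ and $(\xi'\nabla_\xi)z=-\nu Jz$. Apply the identity $\int\xi'\nabla_\xi\Phi\,d\xi=-d\int\Phi\,d\xi$ to $\Phi=h^jr^lzz'$, and integrate over $x$. The result is
$$(j+l)M_{j,l+1}=(l+\alpha)M_{jl}-JM_{jl}-M_{jl}J'.\tag{C.4}$$
Since $\operatorname{tr}J=0$, it follows for every $p$ that
$$\operatorname{tr}(M_{20}^{-1}M_{21})=\alpha,\qquad\operatorname{tr}(M_{21}^{-1}M_{22})=\tfrac23(1+\alpha).\tag{C.5}$$

In the stochastic case, $V=2M_{2,2a-2}$. Also $E(e\mid Z)=R_0Z$, so $E\{\nabla L(0)\mid Z\}=0$ and $\Omega=0$. Equations (C.2) and (C.5) prove Theorem 3.1.

In the fixed case, let $d_i=-\nabla\log r_i(u)$ at $u=0$. For $t_i$ in compact subsets of $(0,\infty)$, $d_i$ differs by $o(1)$ from the value of $hz$ at $t_i$. We have
$$S=\sum r_i^ad_i(Z_i^2-EZ_i^2),\qquad\nabla L(0)=-2\sum r_id_iZ_i(r_iZ_i-e_i).$$
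The terms with different $i$ are independent, with $\operatorname{var}Z_i^2=2+4g_i^2$ and $\operatorname{cov}(Z_i^2,Z_ie_i)=2+2g_i^2$. By (A.7), we may replace $g_i^2$ by $s_i$ in the resulting sums. Since $r_i^2(2+4s_i)=2\{1-(1-r_i)^2\}$ and $r_i(2+2s_i)=2$, we obtain
$$V=2(M_{2,2a-2}-M_{4,2a-2}),\qquad\Omega=4M_{4,a}.$$

For $a=2$, the two traces in (C.2) add to $2\operatorname{tr}\{M_{21}^{-1}(M_{22}+M_{42})\}=\delta(\nu)$. For $a=1$, with $P=M_{20}^{-1}$, they add to
$$2\alpha-2\operatorname{tr}(M_{21}PM_{40}P)+4\operatorname{tr}(PM_{41}).$$
By (C.4), both $2\operatorname{tr}(M_{21}PM_{40}P)$ and $4\operatorname{tr}(PM_{41})$ equal $\alpha\operatorname{tr}(PM_{40})-2\operatorname{tr}(JM_{40}P)$. They cancel, and (C.3) completes the proof of Theorem 4.1. □

PROOF OF PROPOSITION 3.2. For even $n$, only the last coordinate has frequency $n/2$. Letting $\theta_1\to\infty$ and then $\theta_2\to\infty$ gives $|\bar R_\theta Z|^2\to m^2Z_m^2$. As $\operatorname{var}Z_m\to1$, the event $Z_m^2\le1/(8m)$ has probability of exact order $n^{-1/2}$. On this event,
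$$|R_{\check\theta}Z|^2\le|\bar R_{\check\theta}Z|^2\le m/4.$$
But $|R_0Z|^2\ge m/2$ w.o.p. Since $E(e\mid Z)=R_0Z$, we get $\Delta_n(\check\theta)=E|(R_{\check\theta}-R_0)Z|^2\ge n^{1/2}/C$. □

PROOF OF COROLLARY 4.2. Put $\phi_a=h^2r^{a-1}z$ and
$$\beta_{a,n}=2b^{-1/2}\sum_{k\ge1}\phi_a(k/b)(\omega_k-1).$$
Then
$$\nabla F_a(0)=-a\sum r_i^ad_i(g_i^2-s_i)=-aN^{1/2}\{\beta_{a,n}+o(1)\}.$$
Indeed, replacing $g$ by $g^\circ$ costs $o(N^{1/2})$, by (A.5), (A.6) and the Cauchy–Schwarz inequality. The terms with $l\ne0$ in the entries of $K_0$ and its first derivatives are $O(n^{1-\nu}\log n)$, so omitting them costs $O(Nn^{1-\nu}\log n)$. Adding the frequencies $k\ge n/2$ costs $O(n^{3-2\nu}\log n)$. Hence, by (A.8),
$$N^{1/2}\bar u^{(a)}=M_{2,a-1}^{-1}\beta_{a,n}+o(1+|\beta_{a,n}|).\tag{C.6}$$

For (a), summation by parts gives
$$|\beta_{a,n}|\le2\int_0^\infty\Bigl|\frac{d\phi_a}{dt}\Bigr|\,b^{-1/2}\Bigl|\sum_{k\le bt}(\omega_k-1)\Bigr|\,dt.$$
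This tends to 0 by dominated convergence, because $t^{1/2}|d\phi_a/dt|$ is integrable. So both $\bar u^{(a)}$ are $o(N^{-1/2})$, and (A.8) gives both conclusions.

For (b), Riemann sums and (C.6) give $N^{1/2}\bar u^{(a)}\to Ay_a$. Here $y_a'z$ is the least squares approximation to $\xi^{-1/2}$ on $(0,\infty)$ with weight $h^2r^{a-1}$. By (C.3), it suffices to show that $y_1\ne y_2$.

Suppose they are equal. With weight $h^2$, the common residual is then orthogonal to $1$, $\log\xi$, $r$ and $r\log\xi$. Orthogonality to the first two forces at least two changes of sign. Being strictly convex in $\log\xi$, the residual is negative on an interval $(\xi_1,\xi_2)$ and positive outside its closure. The function $(\log\xi-\log\xi_1)\{r(\xi)-r(\xi_2)\}$ has the same signs and lies in the span of the four functions, a contradiction.

For (c), the $\omega_k$ are iid standard exponential variables, so (4.1) holds almost surely. By Lyapunov's theorem, $\beta_n=(\beta_{1,n},\beta_{2,n})$ converges in law to a normal distribution on $\mathbb R^4$. This distribution is nonsingular because the four functions just listed are linearly independent.

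For any closed ball, the event that $\beta_n$ has a limit point in the ball thus has positive probability. It is a tail event, since each $\omega_k$ has weight $O(b^{-1/2}\log b)$, so its probability is 1. Using countably many balls, we find that almost surely every point of $\mathbb R^4$ is a limit point of $\beta_n$. By (C.3) and (C.6), every nonnegative number is then a limit point of $B_n$. Theorem 4.1 gives the result. □
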